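# Off-Policy Linear Value Estimation: Is Discarding Data Enough for Constant Step-Size TD(0)?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study TD(0) with a constant stepsize and iterate averaging on off-policy data, where it can diverge and where its fixed-point equation can be uninformative. We ask whether *i)* a universal stepsize and *ii)* a worst-case error of order $1/t$ can be recovered, at a cost nearly linear in the dimension $d$, by changing only which transitions the algorithm sees. Under a coverage condition the answer is yes. We learn, in one pass and with $O(\log d)$ stored vectors, a filter that keeps one transition out of every $n$ and makes the retained data nearly stationary to second order. The filter uses no rewards, importance ratios or model of the density ratio. On its output, unmodified averaged TD(0) has error $\tilde O((\sigma^2d+\|\theta_*\|^2)/t)$, plus a dimension-free multiple of the approximation error. The hidden factors are polynomial in the horizon and in $n$, and involve no eigenvalue of the instance. Every off-policy problem whose successor states are supported by the data meets the condition for some $n$.

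## 1 Introduction

Linear value estimation (LVE) is usually posed as solving $A\theta=b$, where $A=\mathbf E[\phi_t(\phi_t-\gamma\phi_t')^\top]$ and $b=\mathbf E[\phi_tr_t]$. Here $\phi_t,\phi'_t\in\mathbb R^d$ are the features of a state and of its successor, $r_t$ is the reward and $\gamma$ is the discount factor. When $d$ is large, an attractive method is constant stepsize averaged TD(0), or CATD(0):

$$\theta_i=\theta_{i-1}+\alpha\phi_i\big(r_i-(\phi_i-\gamma\phi_i')^\top\theta_{i-1}\big),\qquad \hat\theta_N=\frac1N\sum_{i=0}^{N-1}\theta_i .\tag{1}$$

For $\gamma=0$, Bach and Moulines [4] showed that a single stepsize gives an $O(1/t)$ prediction error, however ill-conditioned the features are.

Lakshminarayanan and Szepesvári [14] asked how much of this survives in LVE. They identified *second-order feature stationarity* (SOFS), $\mathbf E[\phi'_t\phi_t'^\top]=\mathbf E[\phi_t\phi_t^\top]$, as the property that gives CATD(0) a universal stepsize. For off-policy data they turned to a gradient TD method and an instance-dependent rate.

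Off-policy, a better solver for $A\theta=b$ cannot give a uniform rate. The equation can read $0=0$ even when every state is sampled often and the value function is exactly linear (Proposition 5). We therefore keep the solver and change the equation, by discarding transitions until SOFS nearly holds. The results are as follows.

1. **Learning a Filter** (Section 3): We introduce classes $\mathrm{SOFS}_n$ that extend SOFS to off-policy data. For these, approximate SOFS can be enforced by a filter learned in one pass, with memory and time per transition nearly linear in $d$ (Theorem 2). This is the main result.

2. **Universal Stepsizes and Uniform Rates** (Section 4): On the filtered data, CATD(0) satisfies a bound of Bach–Moulines type for every $t$, uniformly over the class (Theorem 3). The matrix $A$ need not be Hurwitz or invertible, and the value function need not be linear.

3. **Problem Landscape** (Section 5): The range of classes covered by Theorem 3 is exact, since outside it no estimator is consistent. For fixed coverage, the noise term of the bound is optimal up to a logarithm of the horizon (Theorem 6).

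Related work is discussed in Section 6. The longer proofs are in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{S_q}$ for the Schatten $q$-norm. The order $\preceq$ is the positive semidefinite order, and $\|x\|_Q^2=x^\top Qx$. For a function $f$ and a measure $\nu$, $\|f\|_\nu$ is the $L^2(\nu)$ norm. The symbols $c,c_0,c_1$ denote absolute constants. Memory is counted in real numbers.

## 2 Problem Setup and Examples

Let $P$ be the transition kernel of the target policy and let $\gamma\in(0,1)$. A "state" may be a state-action pair, with the next action drawn from the target policy. In that case no behaviour probabilities are needed.

**Assumption 1.** *The transitions $(s_t,r_t,s'_t)$ are i.i.d., with $s_t\sim\mu$ and $s'_t\sim P(\cdot\mid s_t)$. The mean reward $\bar r(s)$ is bounded and $\|\phi(s)\|\le B$ for all $s$. The learner observes $\phi_t=\phi(s_t)$, $r_t$ and $\phi'_t=\phi(s'_t)$.*

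The value function is $V=\sum_{i\ge0}\gamma^iP^i\bar r$. Put $\Sigma=\mathbf E[\phi_t\phi_t^\top]$ and $\psi_t=\phi_t-\gamma\phi'_t$. For $\theta\in\mathbb R^d$ define the noise level and the Bellman error by

$$\sigma_\theta^2=\operatorname{ess\,sup}\ \mathbf E[(r_t-\psi_t^\top\theta)^2\mid s_t],\qquad \mathcal E(\theta)^2=\mathbf E\big[\,\mathbf E[r_t-\psi_t^\top\theta\mid s_t]^2\big].$$

An instance is *realizable* if $V=\phi^\top\theta_*$ for some $\theta_*$. Then $\mathcal E(\theta_*)=0$.

For a function $u\ge0$ on states, let $M_n(u)=\mathbf E[\max_{i\le n}u(s_i)]$, where $s_1,\dots,s_n$ are independent draws from $\mu$. For $Q\succeq0$, let $u_Q(s)=\|\phi(s)\|_Q^2$.

**Definition 1.** *For an integer $n\ge1$ and $\rho\ge1$, the class $\mathrm{SOFS}_n(B,\rho)$ consists of the instances satisfying Assumption 1 and*

$$M_n(Pu_Q)\le\rho\,M_n(u_Q)\quad\text{for all }Q\succeq0.\tag{2}$$

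For $n=\rho=1$, condition (2) reads $\mathbf E[\phi'_t\phi_t'^\top]\preceq\Sigma$, so this class contains the SOFS class of [14]. Larger $n$ admits off-policy data.

**Proposition 1.**

*(i) Let $C\ge1$ be such that $\nu P\le C\mu$ for every probability measure $\nu\le C\mu$. Then for all $n\ge C$ and all bounded $u\ge0$,*
$$M_n(Pu)\le(1+2e^{-n/C})M_n(u).$$

*(ii) If $\mu P\ll\mu$, then for every $\rho>1$ the instance belongs to $\mathrm{SOFS}_n(B,\rho)$ for all sufficiently large $n$.*

**Example 1** (On-policy data). If $\mu P=\mu$, the hypothesis of (i) holds with $C=1$.

**Example 2** (Pushforward coverage). The hypothesis of (i) also holds if $P(\cdot\mid s)\le C\mu$ for every $s$. This is the coverage condition of Munos [16] and of Xie and Jiang [23], and it places no restriction on the features. Baird's counterexample, sampled uniformly over its seven states, has $C=7$.

## 3 Learning a Filter

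A *selector* is a matrix $Z\in\mathbb R^{d\times k}$. It reads $n$ transitions and keeps the one with the largest score $\|Z^\top\phi\|$, taking the first in case of a tie. A *filter* is a list $Z_1,\dots,Z_m$ of selectors. It applies an independently and uniformly chosen selector to each block of $n$ transitions.

The choice within a block depends only on the current states. The retained transitions are therefore i.i.d., their states have some law $\nu\le n\mu$, and the law of $(r,s')$ given $s$ is unchanged. Let $\Sigma_\nu$ and $\Sigma'_\nu$ be the second moments of $\phi$ and $\phi'$ in the retained data.

**Theorem 2.** *Let $\eta,\delta\in(0,1)$, $\lambda\in(0,B^2]$ and $\ell=\ln(3d/\delta)$. For every instance in $\mathrm{SOFS}_n(B,\rho)$, the algorithm below returns a filter that, with probability at least $1-\delta$, satisfies*

$$\frac{1-\eta}{\rho}\,\Sigma'_\nu\ \preceq\ \Sigma_\nu-\frac\eta4(\Sigma-\lambda I).\tag{3}$$

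*The algorithm ignores the rewards and makes one pass over at most $c_0\,n^8\eta^{-7}\ell^4B^2/\lambda$ transitions. It stores $O(n^2\eta^{-4}\ell\ln(2n))$ vectors in $\mathbb R^d$. Both learning and applying the filter take $O(d\,\eta^{-2}\ln(2n))$ time per transition.*

The sample size is proportional to $1/\lambda$ and depends on $d$ only through $\ell$. So $t$ transitions leave a defect in (3) of only $\tilde O(1/t)$, which is what a fast rate requires.

**The algorithm.** Set

$$\kappa=\frac{1-\eta}\rho,\quad \omega=\frac{\eta}{40n},\quad k=\Big\lceil\frac{128\ln(2n)}{\eta^2}\Big\rceil,\quad p=\Big\lceil\frac\ell\omega\Big\rceil,\quad m=\Big\lceil\frac{2p+1}\omega\Big\rceil,$$

$$\varepsilon=\frac{\omega}{8(p+1)},\qquad N_0=\Big\lceil\frac{27B^2}{\lambda\varepsilon^2}\Big\rceil,\qquad \alpha_0=\frac1{8B^2}.$$

Round $j=1,\dots,m$ builds $Z_j$ from three operations on a matrix $Z\in\mathbb R^{d\times k}$. Every call uses fresh data.

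- **Initialize.** Set $Z\leftarrow\sqrt\lambda\,\Gamma+N_0^{-1/2}\sum_{i=1}^{N_0}\phi_i\,g_i^\top$, where $\Gamma\in\mathbb R^{d\times k}$ and $g_i\in\mathbb R^k$ have independent standard normal entries.

- **Solve.** Starting from $U_0=0$, run $U_i=U_{i-1}+\alpha_0\big(Z-(\phi_i\phi_i^\top+\lambda I)U_{i-1}\big)$. Set $Z\leftarrow N_0^{-1}\sum_{i=0}^{N_0-1}U_i$.

- **Multiply.** Replace $Z$ by the average of $N_0$ independent copies of $\hat YZ$. To draw $\hat Y$, take a fresh feature vector $\phi$ and a uniform index $i\in\{1,\dots,m\}$. If $i<j$, let $(\tilde\phi,\tilde\phi')$ be the pair that $Z_i$ keeps from a fresh block. Then
$$\hat Y=2(\phi\phi^\top+\lambda I)+\frac{\mathbf 1\{i<j\}}{n}\Big(\kappa\,\tilde\phi'\tilde\phi'^\top-\tilde\phi\tilde\phi^\top+\frac\eta2\phi\phi^\top\Big).$$

The round calls Initialize, then Solve, and then repeats the pair (Multiply, Solve) $p$ times. The resulting matrix is $Z_j$. No $d\times d$ matrix is ever formed.

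**Why it works.** Fix one $Q\succeq0$ and keep the state with the largest $u_Q$. By (2), the successor's expected $u_Q$ is then at most $\rho$ times that of the retained state. This gives the desired inequality when tested against $Q$, and the task is to obtain it for all $Q$ at once. Each round therefore samples a Gaussian sketch of a matrix $Q$ that emphasizes the directions in which the earlier selectors fail.

This $Q$ is a high power of a matrix whitened by $\Sigma+\lambda I$. Whitening keeps the number of rounds independent of the condition number. It is carried out by Solve, which is itself a constant stepsize averaged recursion.

The difficulty is that each Solve is only moderately accurate, and a high power could amplify its error by a factor polynomial in $d$. We show that this does not happen. Reversing time gives the same second-moment bound for the error of Solve and for its transpose (Lemma 8). Errors with this two-sided bound pass through matrix powers with no loss in the dimension (Lemma 9).

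## 4 Universal Stepsizes and Uniform Rates

From now on suppose that $\Delta=1-\gamma^2\rho>0$, and take $\eta=\Delta/2$. Since $\gamma^2\le(1-\Delta/2)\kappa$, inequality (3) gives

$$\Sigma_\nu-\gamma^2\Sigma'_\nu\ \succeq\ \frac\Delta2\Sigma_\nu+\Big(1-\frac\Delta2\Big)\frac\Delta8(\Sigma-\lambda I).\tag{4}$$

If $\lambda<\lambda_{\min}(\Sigma)$, the right side is positive definite. TD(0) on the filtered data is then mean-square stable for every $\alpha\le1/B^2$, the universal stepsize found in [14] for SOFS (see (10) below). The next result needs no information about $\lambda_{\min}(\Sigma)$.

Let $c_1=\max(256c_0,16)$ and set

$$K=c_1n^8\Delta^{-7}\ell^4,\qquad \alpha=\frac{n}{\Delta KB^2}.$$

Given $t\ge K$ transitions, *filtered CATD(0)* learns a filter with $\lambda=KB^2/t$, which uses at most $t/2$ of them. It then runs (1) on the filtered remainder, with $\theta_0=0$ and $N=\lceil t/(2n)\rceil$, and outputs $\hat\theta=\hat\theta_N$. For $t<K$ it outputs $0$. The stepsize depends on neither $t$ nor the instance.

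**Theorem 3.** *Let $\gamma^2\rho<1$. For every instance in $\mathrm{SOFS}_n(B,\rho)$ and every $t\ge1$, with probability at least $1-\delta$ over the filter, the following holds for all $\theta\in\mathbb R^d$:*

$$\mathbf E\big[\|\hat\theta-\theta\|_\Sigma^2\,\big|\,\text{filter}\big]\le c\left(\frac{n\,\sigma_\theta^2\,d}{\Delta^2\,t}+\frac{KB^2\|\theta\|^2}{t}+\frac{n\,\mathcal E(\theta)^2}{\Delta^2}\right).$$

For a realizable instance, take $\theta=\theta_*$. The last term vanishes, and the other two have the form of the variance and bias terms of Bach and Moulines. The good event does not involve the rewards, so one filter serves every reward function.

Under the coverage condition of Proposition 1, the Bellman error can be replaced by the ordinary approximation error.

**Corollary 4.** *Suppose the hypothesis of Proposition 1(i) holds. Take $n=\lceil C\ln\frac4{1-\gamma^2}\rceil$ and $\rho=1+\frac{1-\gamma^2}2$. With probability at least $1-\delta$ over the filter,*

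$$\mathbf E\big[\|\phi^\top\hat\theta-V\|_\mu^2\,\big|\,\text{filter}\big]\le c\,\inf_\theta\left\{\frac{n}{(1-\gamma)^2}\Big(\|\phi^\top\theta-V\|_\mu^2+\frac{\sigma_\theta^2d}{t}\Big)+\frac{KB^2\|\theta\|^2}{t}\right\}.$$

Three consequences are immediate.

- **Unconditional error.** Suppose the instance is realizable and a bound $R\ge\|\theta_*\|$ is known. Taking $\delta=1/t$ and clipping predictions to $[-BR,BR]$ gives a bound in plain expectation, with an added term $4B^2R^2/t$.

- **Unknown coverage.** Take $\rho$ as in Corollary 4, $n=\lceil\ln t\rceil$ and $\delta=1/t$. By Proposition 1(ii), this one procedure attains the rate $\mathrm{polylog}(t)/t$ for large $t$ on every realizable instance with $\mu P\ll\mu$ and $\sigma_{\theta_*}<\infty$.

- **Trajectories.** Keep every $\tau$-th transition of a stationary $\beta$-mixing sequence. The law of $t$ such transitions is within $t\beta(\tau)$ of the i.i.d. law in total variation. The bounds therefore carry over in probability, by Markov's inequality.

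## 5 Problem Landscape

We first note that the filter is needed. The example is a version of the two-state problem of Tsitsiklis and Van Roy [21].

**Proposition 5.** *For every $\gamma\in[1/2,1)$ there are realizable instances with $P(\cdot\mid s)\le9\mu$ and $\Sigma>0$ such that $A=b=0$, whatever the value of $\theta_*$. There are also realizable instances with $P(\cdot\mid s)\le18\mu$ on which the mean of TD(0) diverges for every $\alpha>0$.*

*Proof.* Take two states that both lead to state 2. Let $\phi(1)=\gamma B/2$, $\phi(2)=B$, $\mu(2)=w$ and $r_t=\psi_t\theta_*$. Then $P(\cdot\mid s)\le\mu/w$, $b=A\theta_*$ and
$$A=B^2\big(w(1-\gamma)-(1-w)\gamma^2/4\big).$$
This vanishes at $w_0=\gamma^2/(2-\gamma)^2\ge1/9$. At $w=w_0/2$ it is negative, so $\mathbf E[\theta_i-\theta_*]=(1-\alpha A)^i(\theta_0-\theta_*)$ diverges whenever $\theta_0\neq\theta_*$. $\square$

The next result applies to all estimators, with no limit on computation. Its errors are worst cases of $\mathbf E\|\hat\theta-\theta_*\|_\Sigma^2$ after $t$ transitions, over realizable instances with $\|\theta_*\|\le R$ and $\sigma_{\theta_*}\le\sigma$.

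**Theorem 6** (Lower Bound).

*(i) If $\gamma^2\rho\ge1$, the error over $\mathrm{SOFS}_n(B,\rho)$ is at least $\gamma^2B^2R^2$, for all $n$ and $t$.*

*(ii) Over the instances satisfying the hypothesis of Proposition 1(i), the error is at least*

$$\max\left\{\Big(\frac{(1-\gamma)^2t}{\sigma^2d}+\frac{\pi^2d}{B^2R^2}\Big)^{-1},\ \ \gamma^2\Big(\frac{(1-\gamma)^2t}{\sigma^2C}+\frac{\pi^2}{B^2R^2}\Big)^{-1}\right\}.$$

*Proof.* Take two states that both lead to state 2, with $\phi(1)=\gamma B$ and $\phi(2)=B$. The reward is $0$ at state 1 and $\mathcal N((1-\gamma)B\theta_*,\sigma^2)$ at state 2. Then $V=\phi\theta_*$ and $\Sigma\ge\gamma^2B^2$.

For (i), put all of $\mu$ on state 1, as in [2]. Condition (2) holds with $\rho=\gamma^{-2}$, and the data are identical for $\theta_*=R$ and $\theta_*=-R$.

For (ii) we use the van Trees inequality [8] in the following form. If a regular model has Fisher information $J$ for a scalar parameter in $[-a,a]$, then the Bayes squared error under the prior $a^{-1}\cos^2(\pi x/2a)$ is at least $(J+\pi^2/a^2)^{-1}$.

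In the two-state instance take $\mu(2)=1/C$. The parameter $B\theta_*\in[-BR,BR]$ has $J=(1-\gamma)^2t/(\sigma^2C)$, which gives the second bound.

For the first bound take $d$ absorbing states, uniform $\mu$, and features equal to $B$ times the coordinate vectors. The reward at state $i$ is $\mathcal N((1-\gamma)B\theta_{*,i},\sigma^2)$. The loss is the average squared error of the parameters $B\theta_{*,i}$. Give them independent priors with $a=BR/\sqrt d$, and note that each has $J=(1-\gamma)^2t/(\sigma^2d)$. $\square$

The classes $\mathrm{SOFS}_n(B,\rho)$ thus fall into two groups. If $\gamma^2\rho<1$, filtered CATD(0) has a uniform $1/t$ rate. Otherwise no estimator is consistent.

For large $t$, part (ii) shows that $\sigma^2d/((1-\gamma)^2t)$ and $\gamma^2\sigma^2C/((1-\gamma)^2t)$ are each unavoidable. It does not show that the product $Cd$ in Corollary 4 is necessary.

## 6 Related Work

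**Uniform rates for averaged TD:** Kobeissi and Berthier [12] obtain an $O(1/t)$ rate for TD(0) with i.i.d. samples and a universal stepsize, free of the smallest feature eigenvalue. For $n=1$ no filtering takes place and Theorem 3 is a result of that kind, for which we claim no novelty. Our contribution concerns data on which TD(0) is unstable or its equation is degenerate.

**Solving the off-policy equation:** Gradient TD methods [20] and LSTD target $A\theta=b$. Their analyses depend on the invertibility of $A$ [1, 17], and Perdomo et al. [17] show this to be necessary for estimators based on the linear moments of the data. A filter is a nonlinear function of the features, so it falls outside that lower bound.

**Reweighting:** The closest earlier work is that of Kolter [13]. He proposed changing the sampling distribution so that it satisfies a linear matrix inequality, which controls the TD fixed point. Roderick et al. [18] developed a scalable version. That objective is theirs. Theorem 2 adds a guarantee that such a reweighting can be learned from single transitions, with a $\tilde O(1/t)$ defect and at nearly linear cost.

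Other reweighting methods rely on additional information or structure. Emphatic TD [19] uses importance ratios, and the methods of [10, 22] fit a model of the density ratio. Li and Jiang [15] reweight by moment matching, with a guarantee that depends on the size of the resulting weights.

**Realizability and coverage:** Under pushforward coverage, Xie and Jiang [23] learn a near-optimal policy from a general realizable class. They use a tournament over the class, with sample size of order $\epsilon^{-4}$ for accuracy $\epsilon$. Ordinary concentrability is not enough under realizability alone [6, 11].

**Techniques:** The outer loop of Section 3 is a polynomial version of matrix multiplicative weights with Gaussian sketching [3]. Dong et al. [5] used such sketched quadratic scores to remove outliers. Applying matrix polynomials through ridge regression solves appears in [7]. Proposition 1(i) is related to the coupling of a smooth distribution with several draws from its base measure [9].

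**Conclusion:** Second-order feature stationarity was introduced as an assumption under which CATD(0) has a universal stepsize. We showed that on covered off-policy data an approximate form of it can be produced by discarding transitions, at a cost nearly linear in $d$. The universal stepsize and the uniform $1/t$ rate then follow. The factor $K$ is a polynomial of high degree that we have not tried to reduce, and we make no claim that the stated parameters are practical. The best dependence on coverage and horizon at this cost remains open.

## References

[1] Amortila, P., Huang, A., Krishnamurthy, A., and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.

[2] Amortila, P., Jiang, N., and Xie, T. (2020). A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv:2011.01075.

[3] Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. In *STOC*.

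[4] Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *NIPS*.

[5] Dong, Y., Hopkins, S. B., and Li, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. In *NeurIPS*.

[6] Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. In *COLT*.

[7] Frostig, R., Musco, C., Musco, C., and Sidford, A. (2016). Principal component projection without principal component analysis. In *ICML*.

[8] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79.

[9] Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. In *FOCS*.

[10] Hallak, A. and Mannor, S. (2017). Consistent on-line off-policy evaluation. arXiv:1702.07121.

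[11] Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

[12] Kobeissi, Z. and Berthier, É. (2026). Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967.

[13] Kolter, J. Z. (2011). The fixed points of off-policy TD. In *NIPS*.

[14] Lakshminarayanan, C. and Szepesvári, Cs. (2018). Linear stochastic approximation: How far does constant step-size and iterate averaging go? In *AISTATS*.

[15] Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

[16] Munos, R. (2003). Error bounds for approximate policy iteration. In *ICML*.

[17] Perdomo, J. C., Krishnamurthy, A., Bartlett, P., and Kakade, S. (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.

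[18] Roderick, M., Manek, G., Berkenkamp, F., and Kolter, J. Z. (2023). Projected off-policy Q-learning (POP-QL) for stabilizing offline reinforcement learning. Preprint.

[19] Sutton, R. S., Mahmood, A. R., and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *Journal of Machine Learning Research*, 17.

[20] Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, Cs., and Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. In *ICML*.

[21] Tsitsiklis, J. N. and Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94.

[22] van der Laan, L. and Kallus, N. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

[23] Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. In *ICML*.

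## A Proof of Proposition 1

**Part (i).** The layer-cake formula gives
$$M_n(u)=\int_0^\infty M_n(\mathbf 1_{u>x})\,dx,\qquad M_n(Pu)\le\int_0^\infty M_n(P\mathbf 1_{u>x})\,dx .$$
It therefore suffices to treat an indicator $u$. Let $a=\int u\,d\mu$, so that $M_n(u)=1-(1-a)^n$.

Let $f:(0,1)\to[0,1]$ be the nonincreasing rearrangement of $Pu$ under $\mu$. Then
$$M_n(Pu)=\int_0^1n(1-x)^{n-1}f(x)\,dx,\qquad C\int_0^{1/C}f=\sup_{\nu\le C\mu}\int Pu\,d\nu\le Ca .$$

On $(0,1/C]$ the function $f$ is at most $1$ and has integral at most $a$. The weight $n(1-x)^{n-1}$ is nonincreasing, so this interval contributes at most $\int_0^an(1-x)^{n-1}dx=M_n(u)$.

On $(1/C,1)$ the weight has mass at most $e^{-n/C}$, and
$$f\le\min(1,Ca)\le\min(1,na)\le2(1-e^{-na})\le2M_n(u).$$
Adding the two contributions proves (i).

**Part (ii).** The features lie in the range of $\Sigma$ almost surely under $\mu$, and hence under $\mu P$. The case $\Sigma=0$ is trivial. Otherwise it suffices to consider the compact set of $Q\succeq0$ that are supported on this range and have $\operatorname{tr}(Q\Sigma)=1$.

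On this set, the continuous functions $Q\mapsto M_n(u_Q)$ increase to the continuous function $\|u_Q\|_{L^\infty(\mu)}\ge1$. By Dini's theorem the convergence is uniform. So for all large $n$ and all such $Q$,
$$M_n(Pu_Q)\le\|u_Q\|_{L^\infty(\mu)}\le\rho M_n(u_Q),$$
where the first inequality uses $\mu P\ll\mu$. $\square$

## B Proof of Theorem 2

Write $\Sigma_\lambda=\Sigma+\lambda I$ and $L=B^2/\lambda$. Every feature vector satisfies $\|\Sigma_\lambda^{-1/2}\phi\|^2\le L$, and $27L/N_0\le\varepsilon^2$.

### B.1 One selector

For a selector $Z$, let $\Sigma_Z$ and $\Sigma'_Z$ be the second moments of the retained $\phi$ and $\phi'$. Define
$$D(Z)=\kappa\Sigma'_Z-\Sigma_Z+\tfrac\eta2\Sigma .$$
For every $Q\succeq0$,

$$\operatorname{tr}(Q\Sigma'_Z)\le M_n(Pu_Q)\le\rho M_n(u_Q),\qquad \operatorname{tr}(Q\Sigma)\le M_n(u_Q)\le n\operatorname{tr}(Q\Sigma).\tag{5}$$

Hence $\Sigma'_Z\preceq\rho n\Sigma$. Since also $\Sigma_Z\preceq n\Sigma$,

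$$-n\Sigma\preceq D(Z)\preceq n\Sigma.\tag{6}$$

**Lemma 7.** *If the $k$ columns of $Z$ are independent $\mathcal N(0,Q)$ vectors, then $\mathbf E\operatorname{tr}(QD(Z))\le0$.*

*Proof.* Condition on a block $s_1,\dots,s_n$ drawn independently of $Z$. Put $u_i=u_Q(s_i)$ and $u^*=\max_iu_i$. We can write $\|Z^\top\phi(s_i)\|^2/k=u_i(1+\chi_i)$, where $\chi_i$ has the law of $\chi^2_k/k-1$. If $u_i=0$, take $\chi_i=0$.

The standard bound $\mathbf Ee^{x\chi_i}\le e^{2x^2/k}$ holds for $|x|\le k/4$. Let $\chi=\max_i|\chi_i|$ and take $x=\sqrt{k\ln(2n)/2}\le k/4$. Then
$$\mathbf E\chi\le\frac{\ln(2n)+2x^2/k}{x}=2\sqrt{\frac{2\ln(2n)}k}\le\frac\eta4 .$$

The selected index $i^\circ$ maximizes $u_i(1+\chi_i)$, so
$$u_{i^\circ}\ge u_{i^\circ}(1+\chi_{i^\circ})-\chi u^*\ge(1-2\chi)u^*.$$
Thus $\mathbf E\operatorname{tr}(Q\Sigma_Z)\ge(1-\eta/2)M_n(u_Q)$. Together with (5), this gives
$$\mathbf E\operatorname{tr}(QD(Z))\le\big((1-\eta)-(1-\tfrac\eta2)+\tfrac\eta2\big)M_n(u_Q)=0.\qquad\square$$

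### B.2 The three operations

Call a random matrix $\hat T$ *$\varepsilon$-close* to a fixed matrix $T$ if the error $\Xi=\hat T-T$ satisfies both
$$\mathbf E[\Xi^\top\Xi]\preceq\varepsilon^2I\quad\text{and}\quad\mathbf E[\Xi\,\Xi^\top]\preceq\varepsilon^2I .$$

Define
$$W_j=\frac1n\Sigma_\lambda^{-1/2}D(Z_j)\Sigma_\lambda^{-1/2},\qquad X_j=2I+\frac1m\sum_{i\le j}W_i .$$
By (6), $\|W_j\|\le1$, and so $X_j\succeq I$.

Solve and Multiply act on $Z$ by left multiplication with random matrices, which we call $\hat R$ and $\bar Y$. Given its feature vectors, Initialize returns independent $\mathcal N(0,\hat\Sigma+\lambda I)$ columns, where $\hat\Sigma$ is their empirical second moment. The whitened versions of these matrices are
$$\tilde R=\Sigma_\lambda^{1/2}\hat R\,\Sigma_\lambda^{1/2},\qquad \tilde Y=\Sigma_\lambda^{-1/2}\bar Y\Sigma_\lambda^{-1/2},\qquad \tilde S=\Sigma_\lambda^{-1/2}(\hat\Sigma+\lambda I)\Sigma_\lambda^{-1/2}.$$

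**Lemma 8.** *In round $j$, conditionally on the earlier rounds, $\tilde S^{1/2}$ and $\tilde R$ are $\varepsilon$-close to $I$, and $\tilde Y$ is $\varepsilon$-close to $X_{j-1}$.*

*Proof.* **Initialize.** A whitened feature vector $v$ satisfies $(vv^\top)^2\preceq Lvv^\top$. Hence $\mathbf E(\tilde S-I)^2\preceq(L/N_0)I$. The claim follows because $(\tilde S^{1/2}-I)^2\preceq(\tilde S-I)^2$.

**Multiply.** We have $\mathbf E\tilde Y=X_{j-1}$. After whitening, $\hat Y-2\lambda I$ is a sum of three symmetric matrices of rank at most one. Their coefficients have absolute value at most $5/2$, $\kappa/n$ and $1/n$. The square of such a sum is at most three times the sum of the squares. Using $\Sigma'_Z\preceq\rho n\Sigma$ and $\Sigma_Z\preceq n\Sigma$, we get
$$\mathbf E(\tilde Y-X_{j-1})^2\preceq\frac{3L}{N_0}\Big(\frac{25}4+\frac{\kappa^2\rho}{n}+\frac1n\Big)I\preceq\frac{25L}{N_0}I .$$
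The error is symmetric, so both required bounds hold.

**Solve.** Fix an input column $z$. Its iterates satisfy $x_0=0$ and
$$x_i=x_{i-1}+\alpha_0(z-H_ix_{i-1}),\qquad H_i=\phi_i\phi_i^\top+\lambda I .$$
Put $a=\|z\|_{\Sigma_\lambda^{-1}}$ and $b_i=\|x_i\|_{\Sigma_\lambda}$. We have $H_i^2\preceq2B^2H_i$ and $\|z\|^2\le2B^2a^2$. Therefore
$$\begin{aligned}\mathbf E[\|x_i\|^2\mid x_{i-1}]&\le\|x_{i-1}\|^2+2\alpha_0(ab_{i-1}-b_{i-1}^2)+4\alpha_0^2B^2(a^2+b_{i-1}^2)\\&\le\|x_{i-1}\|^2+\tfrac{\alpha_0}2(3a^2-b_{i-1}^2).\end{aligned}$$
Summing over $i$ gives $\mathbf E\|x_{N_0}\|^2\le\frac32\alpha_0N_0a^2$ and $\sum_{i<N_0}\mathbf Eb_i^2\le3N_0a^2$.

Summing the recursion itself gives
$$z-\Sigma_\lambda\hat Rz=\frac{x_{N_0}}{\alpha_0N_0}+\frac1{N_0}\sum_{i=1}^{N_0}(H_i-\Sigma_\lambda)x_{i-1}.$$
Measure both terms in $\|\cdot\|_{\Sigma_\lambda^{-1}}$. The first has mean square at most $3a^2/(2\lambda\alpha_0N_0)=12La^2/N_0$. The summands of the second are martingale differences with mean square at most $L\,\mathbf Eb_{i-1}^2$, so that term has mean square at most $3La^2/N_0$. Since $(\sqrt{12}+\sqrt3)^2=27$ and $z$ is arbitrary,
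$$\mathbf E[(\tilde R-I)^\top(\tilde R-I)]\preceq\frac{27L}{N_0}I\preceq\varepsilon^2I .$$

For the other bound, write
$$\hat R=\frac{\alpha_0}{N_0}\sum_{1\le h\le i\le N_0-1}(I-\alpha_0H_i)\cdots(I-\alpha_0H_{h+1}).$$
Apart from identity terms, this is a sum over all subintervals of $\{2,\dots,N_0-1\}$. The $H_i$ are symmetric, so reversing their order turns $\hat R$ into $\hat R^\top$. They are also i.i.d., so $\tilde R^\top$ has the same law as $\tilde R$. The second bound follows. $\square$

### B.3 Products of close matrices

**Lemma 9.** *Let $X\succeq I$. Let $T_1,\dots,T_l$ consist of $p$ copies of $X$ and $l-p$ copies of $I$, in any order. If $\hat T_1,\dots,\hat T_l$ are independent and each $\hat T_i$ is $\varepsilon$-close to $T_i$, then*
$$\big(\mathbf E\|\hat T_l\cdots\hat T_1-X^p\|_F^2\big)^{1/2}\le\big((1+\varepsilon)^l-1\big)\|X^p\|_F .$$

*Proof.* For $Q\succeq0$, let $\lambda_1(Q)\ge\lambda_2(Q)\ge\cdots$ be its eigenvalues and let $s_h(Q)=\sum_{i\le h}\lambda_i(Q)$. Recall that $s_h(Q)$ is the maximum of $\operatorname{tr}(\Pi Q)$ over orthogonal projections $\Pi$ of rank $h$. It is also the maximum over all $0\preceq\Pi\preceq I$ with trace at most $h$. We use two facts.

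First, if $\Xi$ is one of the errors $\hat T_i-T_i$, then
$$s_h(\mathbf E[\Xi Q\Xi^\top])\le\varepsilon^2s_h(Q).\tag{7}$$
Indeed, for a projection $\Pi$ of rank $h$, the matrix $\mathbf E[\Xi^\top\Pi\,\Xi]$ lies between $0$ and $\varepsilon^2I$. Its trace is $\operatorname{tr}(\Pi\,\mathbf E[\Xi\,\Xi^\top])\le\varepsilon^2h$. This step uses both bounds in the definition of closeness.

Second,
$$s_h(XQX)\le\sum_{i\le h}\lambda_i(X)^2\lambda_i(Q).\tag{8}$$
This follows from von Neumann's trace inequality, because $X\Pi X\preceq X^2$ and $X\Pi X$ has rank $h$. By (8) and summation by parts, if $s_h(Q)\le s_h(X^{2a})$ for all $h$, then $s_h(XQX)\le s_h(X^{2a+2})$ for all $h$.

Now expand $\hat T_l\cdots\hat T_1-X^p$ into products. Consider a product $G$ with $b\ge1$ error factors and $a\le p$ factors $X$. By independence, $\mathbf E[GG^\top]$ is obtained from $I$ by applying the maps in (7) and (8) in the order of the factors. By induction, $s_h(\mathbf E[GG^\top])\le\varepsilon^{2b}s_h(X^{2a})$ for all $h$.

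Taking $h=d$ and using $X\succeq I$ gives $\mathbf E\|G\|_F^2\le\varepsilon^{2b}\|X^p\|_F^2$. There are $\binom lb$ products with $b$ errors, and Minkowski's inequality finishes the proof. $\square$

### B.4 Combining the rounds

Let $q=2p+1$ and
$$\Phi_j=\operatorname{tr}X_j^q,\qquad y_j=\frac{\operatorname{tr}(X_{j-1}^{2p}W_j)}{\Phi_{j-1}}\in[-1,1].$$
We first show that

$$\mathbf E[y_j\mid\text{rounds }1,\dots,j-1]\le\omega.\tag{9}$$

Condition on the earlier rounds and write $X=X_{j-1}$. Multiply uses only earlier selectors. Hence the matrices applied in round $j$ are independent of the Gaussian variables of that round.

Given the data and the random indices of round $j$, the columns of $Z_j$ are therefore independent $\mathcal N(0,Q)$ vectors, where
$$Q=\Sigma_\lambda^{-1/2}GG^\top\Sigma_\lambda^{-1/2},\qquad G=\tilde R_p\tilde Y_p\cdots\tilde R_1\tilde Y_1\tilde R_0\tilde S^{1/2}.$$
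Lemma 7 gives $\mathbf E\operatorname{tr}(GG^\top W_j)\le0$.

The $2p+2$ factors of $G$ are independent, so Lemmas 8 and 9 give
$$\begin{aligned}\mathbf E\|GG^\top-X^{2p}\|_{S_1}&\le\mathbf E\big[2\|X^p\|_F\|G-X^p\|_F+\|G-X^p\|_F^2\big]\\&\le\big((1+\varepsilon)^{4p+4}-1\big)\operatorname{tr}X^{2p}\\&\le(e^{\omega/2}-1)\Phi_{j-1}\le\omega\,\Phi_{j-1}.\end{aligned}$$
Since $\|W_j\|\le1$, this proves (9).

Next expand $\Phi_j=\operatorname{tr}(X+W_j/m)^q$. We have $\|W_j\|_{S_q}\le d^{1/q}\le\|X\|_{S_q}$. By Hölder's inequality for Schatten norms, each term with $i$ factors $W_j/m$ is at most $m^{-i}\Phi_{j-1}$. Since $q\le m$,
$$\frac{\Phi_j}{\Phi_{j-1}}\le1+\frac qmy_j+\sum_{i\ge2}\binom qim^{-i}\le\exp\Big(\frac qmy_j+\frac{q^2}{m^2}\Big).$$
Multiply these bounds over $j$ and use $\Phi_0=2^qd$. With $\bar y=m^{-1}\sum_jy_j$, we obtain
$$\lambda_{\max}(X_m)\le2\exp\Big(\frac{\ln d}q+\bar y+\frac qm\Big).$$

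The first and third terms in the exponent are at most $\omega$. By (9) and the Azuma–Hoeffding inequality,
$$\Pr(\bar y>2\omega)\le e^{-m\omega^2/2}\le e^{-\ell}\le\delta .$$
Outside this event,
$$\frac1m\sum_jW_j=X_m-2I\preceq2(e^{4\omega}-1)I\preceq10\,\omega I=\frac{\eta}{4n}I .$$
Undoing the whitening gives $\kappa\Sigma'_\nu-\Sigma_\nu+\frac\eta2\Sigma\preceq\frac\eta4(\Sigma+\lambda I)$, which is (3).

Finally, the algorithm reads at most $m(2p+2)(n+1)N_0$ transitions. Here $p=O(\ell/\omega)$, $m=O(\ell/\omega^2)$ and $N_0=O(L\ell^2/\omega^4)$, which gives the stated sample size. It stores $O(mk)$ vectors and spends $O(kd)$ operations per transition. $\square$

## C Proofs for Section 4

The following lemma is applied both to the TD recursion and to its transpose.

**Lemma 10.** *Let $S\succeq0$ and $\alpha,\tau>0$, and let $\varrho\ge1$ satisfy $\varrho^N\le2$. Let $F_1,F_2,\dots$ be i.i.d. matrices with*
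$$\mathbf E\|F_1x\|^2\le\varrho\|x\|^2-\alpha\tau\|x\|_S^2\quad\text{for all }x.$$
*Let $v$ satisfy $v^\top x\le a\|x\|_S$ for all $x$. Given a fixed $y_0$, define $x_i=y_i+\alpha v$ and $y_{i+1}=F_{i+1}x_i$. Then*
$$\frac1N\sum_{i=0}^{N-1}\mathbf E\|x_i\|_S^2\le\frac{4\|y_0\|^2}{\alpha\tau N}+\frac{16a^2}{\tau^2}.$$

*Proof.* We have $\|x_i\|^2=\|y_i\|^2+2\alpha v^\top x_i-\alpha^2\|v\|^2\le\|y_i\|^2+2\alpha a\|x_i\|_S$. With Young's inequality, this gives
$$\mathbf E\|y_{i+1}\|^2\le\varrho\,\mathbf E\|y_i\|^2+\frac{2\alpha\varrho^2a^2}\tau-\frac{\alpha\tau}2\mathbf E\|x_i\|_S^2 .$$
Multiply by $\varrho^{-i-1}\ge1/2$ and sum over $i<N$. Since $\varrho\le2$,
$$\frac{\alpha\tau}4\sum_{i<N}\mathbf E\|x_i\|_S^2\le\|y_0\|^2+\frac{4\alpha a^2N}\tau.\qquad\square$$

**Proof of Theorem 3.** If $t<K$, the error is at most $B^2\|\theta\|^2\le KB^2\|\theta\|^2/t$. So let $t\ge K$, and condition on a filter satisfying (3). All expectations below refer to the filtered transitions.

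*Dissipation.* Let $F_i=I-\alpha\phi_i\psi_i^\top$. We use the identity
$$2(\phi_i^\top x)(\psi_i^\top x)=(\phi_i^\top x)^2-\gamma^2(\phi_i'^\top x)^2+(\psi_i^\top x)^2 .$$
For $\alpha\le1/B^2$ it gives

$$\mathbf E\|F_ix\|^2\le\|x\|^2-\alpha\,x^\top(\Sigma_\nu-\gamma^2\Sigma'_\nu)x .\tag{10}$$

Since $\|\psi_i\|\le2B$, it also gives

$$\mathbf E\|F_i^\top x\|^2\le\|x\|^2-\alpha\,x^\top(\Sigma_\nu-\gamma^2\Sigma'_\nu)x+4\alpha^2B^2\|x\|^2_{\Sigma_\nu}.$$

Our stepsize satisfies $\alpha\le\Delta/(16B^2)$. By (4), both $F_i$ and $F_i^\top$ then meet the hypothesis of Lemma 10 with
$$S=\Sigma_\nu+\Sigma,\qquad\tau=\frac\Delta{16},\qquad\varrho=1+\frac{\alpha\Delta\lambda}8=1+\frac n{8t}.$$
The condition $\varrho^N\le2$ holds because $N\le t/n$.

*Decomposition.* Fix $\theta$. Put $\xi_i=r_i-\psi_i^\top\theta$, $\beta=\mathbf E[\phi_i\xi_i]$ and $\zeta_i=\phi_i\xi_i-\beta$. The error $e_i=\theta_i-\theta$ satisfies
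$$e_i=F_ie_{i-1}+\alpha\beta+\alpha\zeta_i,\qquad e_0=-\theta .$$
By linearity, $\hat\theta-\theta=\bar e^{(0)}+\bar e^{(\beta)}+\bar e^{(\zeta)}$, where the three averages are driven by $e_0$, by $\beta$ and by $(\zeta_i)$ respectively.

*Initial condition.* Lemma 10 with $y_0=-\theta$ and $v=0$, followed by Jensen's inequality, gives
$$\mathbf E\|\bar e^{(0)}\|_S^2\le\frac{4\|\theta\|^2}{\alpha\tau N}.$$

*Bellman error.* Let $h(s)=\mathbf E[\xi_i\mid s_i=s]$. By Cauchy–Schwarz, $\beta^\top x\le\|h\|_\nu\|x\|_S$. Apply Lemma 10 with $y_0=0$ and $v=\beta$, shifting the index by one. This gives
$$\mathbf E\|\bar e^{(\beta)}\|_S^2\le\frac{16\|h\|_\nu^2}{\tau^2}.$$

*Noise.* For any vector $v$,
$$v^\top\bar e^{(\zeta)}=\frac1N\sum_{j=1}^{N-1}z_j^\top\zeta_j,\qquad\text{where}\quad z_{N-1}=\alpha v,\quad z_j=F_{j+1}^\top z_{j+1}+\alpha v .$$
The vector $z_j$ depends only on transitions after the $j$-th, while $\zeta_j$ is centred and independent of them. The summands are therefore uncorrelated, and $\mathbf E(z_j^\top\zeta_j)^2\le\sigma_\theta^2\,\mathbf E\|z_j\|_S^2$.

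Let $v$ be a column of $S^{1/2}$, so that we may take $a=1$. Apply Lemma 10 to the matrices $F_j^\top$ in reverse order, and sum over the $d$ columns:
$$\mathbf E\|\bar e^{(\zeta)}\|_S^2\le\frac{16\sigma_\theta^2d}{\tau^2N}.$$

*Conclusion.* Since $\Sigma\preceq S$, the three bounds combine to

$$\mathbf E\|\hat\theta-\theta\|_\Sigma^2\le c\Big(\frac{\|\theta\|^2}{\alpha\Delta N}+\frac{\|h\|_\nu^2}{\Delta^2}+\frac{\sigma_\theta^2d}{\Delta^2N}\Big).\tag{11}$$

We have $N\ge t/(2n)$ and $\alpha\Delta=n/(KB^2)$. Also $\|h\|_\nu^2\le n\,\mathcal E(\theta)^2$, because $\nu\le n\mu$. Substituting these into (11) proves the theorem. $\square$

**Proof of Corollary 4.** By Proposition 1(i), $M_n(Pu)\le\rho M_n(u)$ for all bounded $u\ge0$. The chosen $\rho$ gives $\Delta\ge(1-\gamma^2)/2$.

Let $f=V-\phi^\top\theta$. The Bellman equation gives $h=f-\gamma Pf$. Moreover,
$$\|f\|_\nu^2\le n\|f\|_\mu^2,\qquad \gamma^2\|Pf\|_\nu^2\le\gamma^2M_n(P(f^2))\le\gamma^2\rho\,n\|f\|_\mu^2\le n\|f\|_\mu^2 .$$
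Hence $\|h\|_\nu^2\le4n\|f\|_\mu^2$. Insert this into (11), or use the trivial bound if $t<K$. The result then follows from
$$\|\phi^\top\hat\theta-V\|_\mu^2\le2\|\hat\theta-\theta\|_\Sigma^2+2\|f\|_\mu^2.\qquad\square$$
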